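# A THREE-POINT PROOF OF THE FINITE-SAMPLE GUARANTEE FOR SINKHORN-DPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinkhorn-DPO (SDPO) learns a policy from preference data by minimizing an entropically regularized worst-case loss. Its main guarantee is an explicit parameter error bound of order $\sqrt{\log n/n}$. The existing proof computes the Hessian of a profiled objective and then establishes uniform convergence of its gradient. We give a shorter, self-contained proof that needs neither step. One application of Jensen's inequality shows that every sample already has the required curvature. It then suffices to control sample averages at three deterministic points. The argument recovers the original inequality with its constants and removes the factor $\sqrt{\log n}$. It also requires non-degeneracy of the loss only at the population optimum. This matters because the original assumption, imposed on the whole parameter ball, always fails at the reference policy.

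## 1 INTRODUCTION

Direct preference optimization (DPO) fits a policy to pairwise comparisons through a logistic loss (Rafailov et al., 2023). Its distributionally robust variants guard against changes in the law of those comparisons. Xu et al. (2025) studied Wasserstein and Kullback–Leibler ambiguity sets and obtained parameter error bounds of order $n^{-1/4}$ for log-linear policies. Jian & Yang (2026) obtained the same exponent for a hierarchical model of shift. Wang et al. (2026) derived a smooth dual for ambiguity sets based on entropic transport.

The closest earlier work is Anonymous (2026), which we call the *source paper*. It applied this dual to DPO and proved a bound of order $\sqrt{\log n/n}$ in its Theorem 4.1. We know of no other proof of that theorem. The argument first obtains strong convexity of the population objective from the implicit function theorem and a Schur complement. The error is then bounded by a gradient deviation at the random estimator, which is controlled by Lipschitz estimates, covering nets and Danskin's theorem. Can the same bound be reached without uniform convergence?

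Two known ideas suggest that it can. Milz (2021, Lemma 6) bounded the error of a sample average minimizer by a gradient deviation at the population solution, provided that every summand is strongly convex. Huber (1964) located the root of a monotone estimating equation through its signs at fixed points, and Hjort & Pollard (1993, Lemma 2) gave a related principle for convex criteria. Milz's result does not directly yield the SDPO bound. The profiled objective is not a sample average, since its dual multiplier depends on the whole sample. Moreover, the bound involves the population curvature in that multiplier. We therefore adapt the first idea to the policy parameter and use the second for the multiplier.

The link between them is a tangent inequality for the dual envelope. Its Jensen step is the classical Gibbs variational inequality. We combine it with a lower bound on the tilted density that appears in the source paper. The derivative formulas, and the splitting of the gradient error into a sampling term and a multiplier term, also appear there. We prove all of these facts below. Beyond elementary analysis, we import only the bounded-differences inequality.

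This paper makes three contributions. First, it gives a short proof of the SDPO theorem with the original constants. Second, the same proof gives the rate $n^{-1/2}$ with no covering term. Third, it identifies a conflict in the original hypotheses and works under weaker ones that can be satisfied.

## 2 PROBLEM FORMULATION

An observation $z=(s,a_1,a_2,y)\in\mathcal Z$ consists of a state, two actions and a label $y\in\{0,1\}$. Let $x_1,\dots,x_n$ be independent observations with law $P_o$, and let $P_n$ be their empirical measure. We write $P_of$ and $P_nf$ for the corresponding averages of $f$. All norms are Euclidean.

Given measurable features $\psi(s,a)\in\mathbb R^d$, put $\Delta\psi(z)=\psi(s,a_1)-\psi(s,a_2)$. For log-linear policies with reference parameter $\theta_{\rm ref}$, the DPO loss with $\beta>0$ is

$$\ell_\theta(z)=\varphi\big((2y-1)\beta\langle\theta-\theta_{\rm ref},\Delta\psi(z)\rangle\big),\qquad \varphi(u)=\log(1+e^{-u}).$$

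Fix a probability measure $\nu$ on $\mathcal Z$, a jointly measurable cost $c$, a radius $\rho\ge0$ and a regularization level $\epsilon>0$.

**Assumption 2.1 (Boundedness).** *We have $0\le c\le\bar c$, $\|\psi\|\le1$ and $\|\theta_{\rm ref}\|\le B$. The parameter set $\Theta$ is a nonempty compact convex subset of $\{\theta:\|\theta\|\le B\}$.*

**Assumption 2.2 (Coverage).** *For some $\lambda_0>0$, we have $\mathbb E_\nu[\Delta\psi\,\Delta\psi^\top]\succeq\lambda_0I_d$.*

For $w=(\theta,\lambda)$ with $\lambda>0$, define

$$Z_w(x)=\mathbb E_{z\sim\nu}\exp\Big(\frac{\ell_\theta(z)}{\lambda\epsilon}-\frac{c(x,z)}{\epsilon}\Big),\qquad \Psi_w(x)=\lambda\epsilon\log Z_w(x), \tag{1}$$

and set $\mathcal L(w)=\lambda\rho+P_o\Psi_w$ and $\mathcal L_n(w)=\lambda\rho+P_n\Psi_w$. Fix a deterministic interval $\Lambda=[\underline\lambda,\overline\lambda]\subset(0,\infty)$ and let $\mathcal W=\Theta\times\Lambda$. As in the source paper, the profiled objectives are

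$$F(\theta)=\inf_{\lambda>0}\mathcal L(\theta,\lambda),\qquad F_n(\theta)=\min_{\lambda\in\Lambda}\mathcal L_n(\theta,\lambda). \tag{2}$$

Let $\theta^\star$ and $\hat\theta_n$ minimize $F$ and $F_n$ over $\Theta$, respectively. The duality theorem of Wang et al. (2026) interprets $F$ as a worst-case expected loss. We work directly with (2) and do not need that interpretation.

We retain the constants of the source paper:

$$\bar\ell=\log(1+e^{4\beta B}),\qquad \gamma_0=\frac{\beta^2e^{4\beta B}}{(1+e^{4\beta B})^2},$$

$$M_1=\bar c+\bar\ell/\underline\lambda,\qquad M_2=2\beta,\qquad m_F=\gamma_0\lambda_0e^{-M_1/\epsilon}.$$

## 3 PROPERTIES OF THE DUAL OBJECTIVE

Let $Q=Q_w^x$ be the probability measure whose $\nu$-density is the exponential in (1) divided by $Z_w(x)$. Write $g_w=\nabla_\theta\Psi_w$ and $h_w=\partial_\lambda\Psi_w$.

**Lemma 3.1 (Derivatives and bounds).** *Under Assumption 2.1, both $w\mapsto\Psi_w(x)$ and $\mathcal L$ are $C^2$ on $\mathbb R^d\times(0,\infty)$, and their derivatives commute with $P_o$. We have*

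$$g_w=\mathbb E_Q\nabla\ell_\theta,\qquad h_w=\epsilon\log Z_w-\frac{\mathbb E_Q\ell_\theta}{\lambda}, \tag{3}$$

$$\partial_\lambda g_w=-\frac{\operatorname{Cov}_Q(\nabla\ell_\theta,\ell_\theta)}{\lambda^2\epsilon},\qquad \partial_\lambda h_w=\frac{\operatorname{Var}_Q(\ell_\theta)}{\lambda^3\epsilon}\ge0. \tag{4}$$

*The last inequality is strict unless $\ell_\theta$ is $\nu$-almost surely constant. For $w\in\mathcal W$ and every $x$,*

$$\|g_w\|\le M_2,\qquad |h_w|\le M_1,\qquad dQ/d\nu\ge e^{-M_1/\epsilon}. \tag{5}$$

The next inequality replaces the Hessian analysis of the profiled objective. It holds for each observation separately.

**Proposition 3.2 (Tangent inequality).** *Under Assumptions 2.1 and 2.2, for all $x\in\mathcal Z$ and all $w=(\theta,\lambda)$, $w'=(\theta',\lambda')$ in $\mathcal W$,*

$$\Psi_{w'}(x)\ge\Psi_w(x)+\langle g_w(x),\theta'-\theta\rangle+h_w(x)(\lambda'-\lambda)+\frac{m_F}{2}\|\theta'-\theta\|^2. \tag{6}$$

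Both results are proved in Appendix A.2. Our last assumption concerns only the population optimum.

**Assumption 3.3 (Non-degeneracy at the optimum).** *The loss $\ell_{\theta^\star}$ is not $\nu$-almost surely constant, and the infimum defining $F(\theta^\star)$ is attained at some $\lambda^\star\in\Lambda$.*

The source paper assumes a nonconstant loss at every $\theta$ and chooses $\Lambda$ to contain every population dual minimizer. Its setting therefore includes Assumption 3.3. For completeness, we also derive the existence of such an interval from its radius condition.

Let $\mathbb Q_x$ be the probability measure with $\nu$-density proportional to $e^{-c(x,\cdot)/\epsilon}$. With $A_\theta=\{z:\ell_\theta(z)=\operatorname{ess\,sup}_\nu\ell_\theta\}$, define

$$\bar\rho=\rho+\epsilon\,\mathbb E_{x\sim P_o}\log\mathbb E_\nu e^{-c(x,\cdot)/\epsilon},\qquad \bar\rho_{\rm crit}(\theta)=-\epsilon\,\mathbb E_{x\sim P_o}\log\mathbb Q_x(A_\theta)\in[0,\infty].$$

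**Lemma 3.4 (Existence of the dual interval).** *Suppose Assumption 2.1 holds and $0<\bar\rho<\bar\rho_{\rm crit}(\theta)$ for every $\theta$ in a compact set $K\subseteq\Theta$. For each $\theta\in K$, the loss $\ell_\theta$ is not $\nu$-almost surely constant, and $\mathcal L(\theta,\cdot)$ has a unique minimizer in $(0,\infty)$. All these minimizers lie in one compact subinterval of $(0,\infty)$.*

The proof is in Appendix A.1. Taking $K=\Theta$ gives the interval of the source paper, while $K=\{\theta^\star\}$ is enough for Assumption 3.3.

**Remark 3.5 (A conflict in the original hypotheses).** In the source paper, $\Theta$ is the entire ball of radius $B$ and so contains $\theta_{\rm ref}$. But $\ell_{\theta_{\rm ref}}\equiv\log2$ and $\bar\rho_{\rm crit}(\theta_{\rm ref})=0$. Its Assumptions 3.2 and 3.3 thus fail at this point, and its theorem is vacuous as printed. Our proof makes no use of this conflict and covers both natural repairs. One may impose the original conditions on a smaller compact convex set, or keep the ball and impose them only at $\theta^\star$. Example A.1 shows that both repairs can be realized.

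## 4 FINITE-SAMPLE GUARANTEES

Define

$$m_\star=\min_{\lambda\in\Lambda}\partial^2_{\lambda\lambda}\mathcal L(\theta^\star,\lambda),\qquad C_\star=\sup_{\lambda\in\Lambda,\,x\in\mathcal Z}\|\partial_\lambda g_{\theta^\star,\lambda}(x)\|.$$

Under Assumptions 2.1 and 3.3, formula (4) and compactness of $\Lambda$ give $m_\star>0$ and $C_\star<\infty$.

**Theorem 4.1 (Parametric rate for SDPO).** *Let Assumptions 2.1, 2.2 and 3.3 hold. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat\theta_n-\theta^\star\|\le\frac{1}{m_F\sqrt n}\left(M_2\,\kappa+\frac{C_\star}{m_\star}M_1\sqrt{2\log(3/\delta)}\right), \tag{7}$$

*where $\kappa=\min\big\{\sqrt{2d\log(6d/\delta)},\ 1+\sqrt{2\log(3/\delta)}\big\}$.*

To state the original inequality, let $R_{\mathcal W}>0$ be the radius of a ball containing $\mathcal W$, and put

$$m_\lambda=\inf_{w\in\mathcal W}\partial^2_{\lambda\lambda}\mathcal L(w),\qquad C_{\theta\lambda}=\sup_{w\in\mathcal W,\,x\in\mathcal Z}\|\partial_\lambda g_w(x)\|.$$

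If the loss is non-degenerate at every $\theta\in\Theta$, then $m_\lambda>0$ by (4) and compactness. When $m_\lambda=0$, we read $C_{\theta\lambda}/m_\lambda$ as $+\infty$. The original error terms are

$$\mathcal E_{n,1}(\delta)=M_1\sqrt{\frac2n\Big((d+1)\log(3R_{\mathcal W}\sqrt n)+\log\frac6\delta\Big)}+\frac{2L_1}{\sqrt n},$$

$$\mathcal E_{n,2}(\delta)=M_2\sqrt{\frac{2d}n\Big((d+1)\log(3R_{\mathcal W}\sqrt n)+\log\frac{6d}\delta\Big)}+\frac{2L_2}{\sqrt n},$$

where $L_1,L_2>0$ are given by

$$L_1^2=\Big(\frac{4\beta\bar\ell}{\underline\lambda^2\epsilon}\Big)^2+\Big(\frac{\bar\ell^2}{4\underline\lambda^3\epsilon}\Big)^2,\qquad L_2^2=\Big(\beta^2+\frac{4\beta^2}{\underline\lambda\epsilon}\Big)^2+\Big(\frac{4\beta\bar\ell}{\underline\lambda^2\epsilon}\Big)^2.$$

We use only that $L_1\ge0$ and $L_2\ge\beta^2$.

**Corollary 4.2 (Theorem 4.1 of the source paper).** *Under the same assumptions, let $n\ge1$ and $\delta\in(0,1)$ be any values for which the square roots above are defined. With probability at least $1-\delta$,*

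$$\|\hat\theta_n-\theta^\star\|\le\frac1{m_F}\left(\mathcal E_{n,2}(\delta)+\frac{C_{\theta\lambda}}{m_\lambda}\mathcal E_{n,1}(\delta)\right). \tag{8}$$

Appendix A.2 contains both proofs.

**Remark 4.3 (Why three points suffice).** Proposition 3.2 moves the gradient comparison from the random point $\hat\theta_n$ to the fixed point $\theta^\star$. The only random argument left is a scalar multiplier. The signs of a monotone derivative at two points $(\theta^\star,\lambda_\pm)$ confine it to a short interval. The policy gradient then needs to concentrate only at $(\theta^\star,\lambda^\star)$. We never differentiate $F$, $F_n$ or a dual minimizer. Hoeffding's inequality alone gives (8). The second entry in $\kappa$ removes the explicit dependence on $d$, although dimension still enters through $\lambda_0\le4/d$.

## 5 CONCLUSION

The SDPO estimation bound follows from a tangent inequality, first-order optimality and concentration at three fixed points. This argument preserves the original constants, gives the rate $n^{-1/2}$ and requires non-degeneracy only at the optimum. Like the original theorem, it treats a fixed reference measure and a deterministic dual interval. Estimating either from the same data would require further analysis.

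## REFERENCES

Anonymous. Sinkhorn-DPO: Distributionally robust preference alignment via entropic optimal transport. Submission to ICLR 2027, 2026.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Nils Lid Hjort and David Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993. arXiv:1107.3806.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Peter J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.

Chengtao Jian and Kai Yang. TPO: Tri-level distributionally robust learning for OOD direct preference optimization. arXiv:2610.28229, 2026.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

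Johannes Milz. Sample average approximations of strongly convex stochastic programs in Hilbert spaces. arXiv:2104.05114, 2021.

Rafael Rafailov, Archit Sharma, Eric Mitchell, Christopher D. Manning, Stefano Ermon, and Chelsea Finn. Direct preference optimization: Your language model is secretly a reward model. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

Jie Wang, Rui Gao, and Yao Xie. Sinkhorn distributionally robust optimization. *Operations Research*, 74(3):1581–1603, 2026.

Zaiyan Xu, Sushil Vemuri, Kishan Panaganti, Dileep Kalathil, Rahul Jain, and Deepak Ramachandran. Robust LLM alignment via distributionally robust direct preference optimization. In *Advances in Neural Information Processing Systems*, volume 38, 2025.

## A THEORETICAL DETAILS

### A.1 VERIFICATION OF THE ASSUMPTIONS

This subsection shows when Assumption 3.3 holds. The proofs in Appendix A.2 can be read independently of it.

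*Proof of Lemma 3.4.* Fix $\theta\in K$. An almost surely constant loss would give $\bar\rho_{\rm crit}(\theta)=0$, which is excluded. Hence $\mathcal L(\theta,\cdot)$ is strictly convex by (4). With $S=\operatorname{ess\,sup}_\nu\ell_\theta$, we have

$$\frac{\mathcal L(\theta,\lambda)-S}{\lambda}=\bar\rho+\epsilon\,\mathbb E_{x\sim P_o}\log\mathbb E_{\mathbb Q_x}e^{(\ell_\theta-S)/(\lambda\epsilon)}.$$

By monotone convergence, the right side tends to $\bar\rho>0$ as $\lambda\to\infty$, and to $\bar\rho-\bar\rho_{\rm crit}(\theta)<0$ as $\lambda\downarrow0$. Thus $\mathcal L(\theta,\cdot)$ tends to $+\infty$ at infinity and takes a value below $S$. Its limit at zero is $S$, because $\Psi_w(x)$ differs by at most $\lambda\bar c$ from $\log\|e^{\ell_\theta}\|_{L^{1/(\lambda\epsilon)}(\nu)}$, which tends to $S$. It therefore has a unique minimizer $\lambda(\theta)\in(0,\infty)$.

The inequalities

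$$\partial_\lambda\mathcal L\big(\theta',\lambda(\theta)/2\big)<0<\partial_\lambda\mathcal L\big(\theta',2\lambda(\theta)\big)$$

hold at $\theta'=\theta$, and by continuity on a neighborhood of $\theta$ in $K$. On that neighborhood, $\lambda(\theta')\in[\lambda(\theta)/2,2\lambda(\theta)]$. Finitely many such neighborhoods cover $K$. $\square$

**Example A.1 (The hypotheses can be met).** Take $d=1$, $\theta_{\rm ref}=0$ and $\Theta=[-B,B]$. Let $z_0,z_1$ be one comparison with $\Delta\psi=1$, carrying the labels $0$ and $1$. Let $\nu$ be uniform on these points, and let $P_o$ give them masses $1/4$ and $3/4$. Let $c$ be the indicator that two labels differ. Assumptions 2.1 and 2.2 hold with $\bar c=\lambda_0=1$. For $\theta\ne0$, the set $A_\theta$ contains exactly one of $z_0,z_1$, so

$$\bar\rho_{\rm crit}(\theta)\ge\epsilon\log(1+e^{-1/\epsilon}).$$

The function $G(\theta)=\mathcal L(\theta,1)-\bar\rho$ does not depend on $\rho$. It satisfies $G(0)=\log2$ and $G'(0)=\beta\big(\tfrac12-\mathbb E_{x\sim P_o}\mathbb Q_x(\{z_1\})\big)<0$. Choose $\theta_1\in(0,B]$ with $G(\theta_1)<\log2$. For all sufficiently small $\bar\rho>0$,

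$$F(\theta_1)\le G(\theta_1)+\bar\rho<\log2=F(0).$$

The function $F$ is nonnegative and $2\beta$-Lipschitz, so it has a minimizer $\theta^\star$, and $\theta^\star\ne0$. Lemma 3.4 thus applies with $K=\{\theta^\star\}$ for small $\bar\rho>0$. If instead $\Theta=[B/2,B]$, it applies with $K=\Theta$.

### A.2 PROOFS OF THE MAIN RESULTS

We use the bounded-differences inequality (McDiarmid, 1989). Let $V$ be a measurable real function of $n$ independent observations, and suppose that changing one observation changes $V$ by at most $2M/n$, where $M>0$. Then

$$\mathbb P\big(V-\mathbb EV\ge M\sqrt{2u/n}\big)\le e^{-u}\qquad(u>0). \tag{9}$$

For $V=\pm P_nf$ with $|f|\le M$, this is the inequality of Hoeffding (1963).

*Proof of Lemma 3.1.* We have $\|\Delta\psi\|\le2$, so for $\theta\in\Theta$ the argument of $\varphi$ lies in $[-4\beta B,4\beta B]$. Since $|\varphi'|\le1$ and $\varphi''(u)=e^u/(1+e^u)^2$ decreases in $|u|$,

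$$0\le\ell_\theta\le\bar\ell,\qquad \|\nabla\ell_\theta\|\le2\beta,\qquad \nabla^2\ell_\theta\succeq\gamma_0\,\Delta\psi\,\Delta\psi^\top. \tag{10}$$

On compact subsets of $\mathbb R^d\times(0,\infty)$, the exponential in (1) is bounded away from zero, and its derivatives of order at most two are bounded, uniformly in $(x,z)$. Dominated convergence gives the asserted smoothness and permits differentiation under both expectations. Differentiating (1) gives (3). For bounded $f$ not depending on $\lambda$, the quotient rule gives $\partial_\lambda\mathbb E_Qf=-\operatorname{Cov}_Q(f,\ell_\theta)/(\lambda^2\epsilon)$, and (4) follows. The claim about strictness holds because $Q$ and $\nu$ have the same null sets.

For $w\in\mathcal W$, both the exponential in (1) and its average $Z_w$ lie in $[e^{-\bar c/\epsilon},e^{\bar\ell/(\underline\lambda\epsilon)}]$. Together with (3) and (10), this gives (5). $\square$

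*Proof of Proposition 3.2.* Fix $x$ and let $Q=Q_w^x$. By Jensen's inequality,

$$\log\frac{Z_{w'}}{Z_w}=\log\mathbb E_Q\exp\Big(\frac{\ell_{\theta'}}{\lambda'\epsilon}-\frac{\ell_\theta}{\lambda\epsilon}\Big)\ge\frac{\mathbb E_Q\ell_{\theta'}}{\lambda'\epsilon}-\frac{\mathbb E_Q\ell_\theta}{\lambda\epsilon}.$$

Multiplying by $\lambda'\epsilon$ and using (3) gives $\Psi_{w'}\ge\mathbb E_Q\ell_{\theta'}+\lambda'h_w$. Formula (3) also gives $\Psi_w=\mathbb E_Q\ell_\theta+\lambda h_w$. Hence

$$\Psi_{w'}-\Psi_w\ge\mathbb E_Q[\ell_{\theta'}-\ell_\theta]+h_w(\lambda'-\lambda).$$

Put $v=\theta'-\theta$. Taylor's theorem with (10), followed by the density bound in (5) and Assumption 2.2, yields

$$\mathbb E_Q[\ell_{\theta'}-\ell_\theta]\ge\langle g_w,v\rangle+\frac{\gamma_0}{2}\mathbb E_Q\big[\langle\Delta\psi,v\rangle^2\big]\ge\langle g_w,v\rangle+\frac{m_F}{2}\|v\|^2.\qquad\square$$

*Proof of Theorem 4.1.* By Assumption 3.3, $w^\star=(\theta^\star,\lambda^\star)$ minimizes $\mathcal L$ on $\Theta\times(0,\infty)$. Choose $\hat\lambda$ so that $\hat w=(\hat\theta_n,\hat\lambda)$ minimizes $\mathcal L_n$ on $\mathcal W$. Let $\tilde\lambda$ minimize $\mathcal L_n(\theta^\star,\cdot)$ on $\Lambda$. Put $\tilde w=(\theta^\star,\tilde\lambda)$ and $v=\hat\theta_n-\theta^\star$.

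**Step 1: Reduction to $\theta^\star$.** First-order optimality for these three minimizers gives

$$\langle\nabla\mathcal L_n(\hat w),\hat w-\tilde w\rangle\le0,\qquad \partial_\lambda\mathcal L_n(\tilde w)(\hat\lambda-\tilde\lambda)\ge0,\qquad \langle P_og_{w^\star},v\rangle\ge0.$$

Apply (6) to the pair $\hat w,\tilde w$ in both orders, add the results and average over the sample. Combined with the optimality conditions, this gives

$$m_F\|v\|^2\le\langle\nabla\mathcal L_n(\hat w)-\nabla\mathcal L_n(\tilde w),\hat w-\tilde w\rangle\le-\langle P_ng_{\tilde w},v\rangle\le\langle P_og_{w^\star}-P_ng_{\tilde w},v\rangle.$$

For every $x$ we have $\|g_{\tilde w}(x)-g_{w^\star}(x)\|\le C_\star|\tilde\lambda-\lambda^\star|$. The Cauchy–Schwarz inequality therefore yields

$$m_F\|v\|\le\|(P_n-P_o)g_{w^\star}\|+C_\star|\tilde\lambda-\lambda^\star|. \tag{11}$$

**Step 2: Two points control the multiplier.** Set

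$$t=M_1\sqrt{2\log(3/\delta)/n},\qquad \lambda_\pm=\lambda^\star\pm t/m_\star.$$

Let $D(\lambda)=\rho+P_oh_{\theta^\star,\lambda}$ and $D_n(\lambda)=\rho+P_nh_{\theta^\star,\lambda}$ be the derivatives of $\mathcal L(\theta^\star,\cdot)$ and $\mathcal L_n(\theta^\star,\cdot)$. Then $D(\lambda^\star)=0$ and $D'\ge m_\star$ on $\Lambda$. By (4), $D_n$ is nondecreasing.

If $\lambda_+\notin\Lambda$, the event $\{\tilde\lambda>\lambda_+\}$ is empty. Otherwise $D(\lambda_+)\ge t$, while on that event monotonicity and the optimality of $\tilde\lambda>\underline\lambda$ give $D_n(\lambda_+)\le D_n(\tilde\lambda)\le0$. The event thus implies

$$(P_o-P_n)h_{\theta^\star,\lambda_+}\ge t.$$

Since $\lambda_+$ is deterministic, (5) and (9) bound the probability of this inequality by $\delta/3$. In the same way, $\tilde\lambda<\lambda_-$ requires $\lambda_-\in\Lambda$ and $(P_n-P_o)h_{\theta^\star,\lambda_-}\ge t$. Hence, outside an event of probability at most $2\delta/3$,

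$$|\tilde\lambda-\lambda^\star|\le t/m_\star. \tag{12}$$

**Step 3: One point controls the gradient.** Let $V=\|(P_n-P_o)g_{w^\star}\|$. Apply (9) with $u=\log(6d/\delta)$ to both signs of each of the $d$ coordinates of $P_ng_{w^\star}$. With probability at least $1-\delta/3$, this gives $V\le M_2\sqrt{2d\log(6d/\delta)/n}$.

Alternatively, use the standard argument that applies (9) to the norm itself (see Boucheron et al., 2013). Independence gives $(\mathbb EV)^2\le\mathbb EV^2\le M_2^2/n$, and one observation changes $V$ by at most $2M_2/n$. Thus $V\le M_2\big(1+\sqrt{2\log(3/\delta)}\big)/\sqrt n$ with probability at least $1-\delta/3$.

Using whichever deterministic threshold is smaller, we have $V\le M_2\kappa/\sqrt n$ with probability at least $1-\delta/3$. Substituting this and (12) into (11) proves (7). $\square$

*Proof of Corollary 4.2.* By definition, $C_\star\le C_{\theta\lambda}$ and $m_\star\ge m_\lambda$. If $R_{\mathcal W}\sqrt n\ge1$, then $\log(3R_{\mathcal W}\sqrt n)>0$, and so

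$$M_2\kappa/\sqrt n\le\mathcal E_{n,2}(\delta),\qquad M_1\sqrt{2\log(3/\delta)/n}\le\mathcal E_{n,1}(\delta).$$

In this case (7) implies (8).

If $R_{\mathcal W}\sqrt n<1$, the bound holds deterministically. Indeed, $\gamma_0\le\beta^2/4$ and $\lambda_0\le4$ give $m_F\le\beta^2\le L_2$, so

$$\|\hat\theta_n-\theta^\star\|\le2R_{\mathcal W}<\frac2{\sqrt n}\le\frac{2L_2}{m_F\sqrt n}\le\frac{\mathcal E_{n,2}(\delta)}{m_F}.\qquad\square$$
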